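# Quantum MAX SAT on Qubits: a 0.77-Approximation Algorithm and Product States of Ratio 4/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum MAX SAT, each weighted clause forbids one pure state, possibly entangled, of the qubits on which it acts. The goal is a state of maximum expected satisfied weight. We give a randomized classical polynomial time algorithm with expected performance guarantee 0.77 for clauses of arbitrary and mixed lengths. If all clauses act on exactly two qubits, we obtain 0.8, improving the guarantee 0.764 of Parekh and Thompson. We also prove that every instance has a product state whose value is at least 4/5 of the optimum. This existence bound cannot be raised above 5/6.

## 1 Introduction

A random truth assignment satisfies a clause of length $k$ with probability $1-2^{-k}$. This gives only 1/2 for MAX SAT, and better algorithms must serve short and long clauses together. Yannakakis [19] and Goemans–Williamson [10] reached 0.75, and semidefinite programming went past that bound [11]. Asano, Hori, Ono and Hirata [1] obtained 0.767 by combining algorithms that are strong on different clause lengths. Recent preprints give 5/6 [20] and, assuming the Unique Games Conjecture and P ≠ NP, rule out 7/8 [3].

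A classical clause forbids one assignment of its variables. A quantum clause, introduced by Bravyi [4], forbids one vector in the state space of its qubits. Satisfiability of such clauses is QMA$_1$-complete already for length three [12].

Much less is known about approximation in the quantum setting. For clauses on exactly two qubits, Parekh and Thompson [16] gave a 0.764-approximation algorithm. For positive terms on at most $k$ qubits, Gharibian and Kempe [8] showed that some product state attains $2^{1-k}$ of the optimum. We know of no earlier bound as large as 3/4 for arbitrary mixed lengths, even for the existence of a product state.

We prove the following for clauses on qubits.

- For arbitrary lengths, a randomized classical algorithm finds a product state of expected value at least 0.77 times the optimum (Theorem 2). It reads only the clauses of length at most 11, which are assumed to be given explicitly.
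- For length exactly two, the guarantee is 0.8. It is 0.82 if the forbidden vectors are also maximally entangled (Theorem 3). For the latter case, [16] proves 0.801 and gives numerical evidence for 0.821.
- For arbitrary lengths, some product state attains 4/5 of the optimum (Theorem 4). Thus entanglement accounts for at most one fifth of the optimal value, however long the clauses are.

The classical analyses rest on the union bound and the arithmetic/geometric mean inequality, and their conclusions can fail for operators (see Section 3). Our main tool, Lemma 2, converts certain scalar estimates into operator inequalities, in any dimension.

Several ingredients are known. Lemma 1 is a form of the shadow inequalities of Rains [17]; see also [7]. Linear rounding functions come from [10], and the balancing of algorithms over clause lengths follows [1], [10], [11]. Rounding to normalized Gaussian vectors is from [6], [9], [16]. Section 6 combines sequential measurement, as in [8], with measure-and-prepare maps, as in [5], [15].

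## 2 Preliminaries

An instance on $n$ qubits consists of clauses $(S_j,\psi_j)$ with weights $w_j\ge0$. Here $S_j$ is a nonempty set of qubits, $|S_j|$ is the *length* of the clause, and $\psi_j$ is a unit vector on these qubits. A *state* is a density matrix. We write $\rho_S$ for the marginal of a state $\rho$ on $S$, tensored with the identity when necessary. The *value* of $\rho$ is

$$F(\rho)=\sum_j w_j\bigl(1-\langle\psi_j|\rho_{S_j}|\psi_j\rangle\bigr).$$

Let OPT be the maximum value and let $W=\sum_jw_j$. Then $W/2\le \mathrm{OPT}\le W$. Classical MAX SAT is the case in which every $\psi_j$ is a computational basis vector.

For the algorithms, the weights are rational. A clause of length at most 11 is specified by a multiple of $\psi_j$ with rational real and imaginary parts. Longer clauses may have any representation.

A state is *separable* if it is a mixture of pure product states. Its value is the average of their values. We write $A\preceq B$ if $B-A$ is positive semidefinite. If $0\le f\le 1$ and

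$$\sigma_S\preceq fI+(1-f)\rho_S, \tag{1}$$

then every clause on $S$ has at least $1-f$ times as much value in $\sigma$ as in $\rho$. Inequalities of this form are our goal.

In the next two lemmas, $\rho$ is a state on $k$ systems of arbitrary finite dimensions. Put $\rho_\emptyset=I$ and

$$L=\sum_{i=1}^k(I-\rho_i),\qquad \tilde\rho=\sum_{T\subseteq\{1,\dots,k\}}(-1)^{|T|}\rho_T .$$

**Lemma 1** ([7], [17]) *If the real polynomial $\sum_Tc_T\prod_{i\in T}s_i$ is nonnegative on $\{-1,1\}^k$, then $\sum_Tc_T\rho_T\succeq0$.*

**Proof.** On two copies of the whole space, let $V_i$ exchange the two copies of system $i$. The $V_i$ commute and have eigenvalues $\pm1$, so $\sum_Tc_T\prod_{i\in T}V_i\succeq0$. For every unit vector $\psi$,

$$\langle\psi|\rho_T|\psi\rangle=\mathrm{tr}\Bigl[(\rho\otimes|\psi\rangle\langle\psi|)\prod_{i\in T}V_i\Bigr].$$

The lemma follows by linearity. □

Let $N$ be the number of coordinates with $s_i=-1$. The operators $L$, $\rho$ and $\tilde\rho$ correspond to the functions $2N$, $(-1)^N$ and $2^k[N=k]$. Since $2N\ge1-(-1)^N$, we obtain the union bound

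$$L\succeq I-\rho. \tag{2}$$

For $\eta>0$, define

$$\Phi_\eta(\ell)=\frac{1-\ell}{\ell+\eta}=\frac{1+\eta}{\ell+\eta}-1 .$$

Recall that inversion of positive definite matrices reverses the order $\preceq$ and is operator convex [2].

**Lemma 2** *We have $\Phi_\eta(L)\preceq\rho/\eta$. Consequently, let $D$ be Hermitian and diagonal in an eigenbasis of $L$, and let $A\ge0$. If each entry of $D$ is at most $f+A\Phi_\eta(\ell)$, where $\ell$ is the corresponding entry of $L$, then*

$$D\preceq fI+(A/\eta)\rho .$$

**Proof.** By (2),

$$\Phi_\eta(L)\preceq\Phi_\eta(I-\rho)=\rho\bigl((1+\eta)I-\rho\bigr)^{-1}\preceq\rho/\eta .$$

The hypothesis on $D$ says that $D\preceq fI+A\Phi_\eta(L)$. □

We now specialize to qubits. Let $X=(X^1,X^2,X^3)$ be the Pauli matrices. Define the Bloch vectors $r_i\in\mathbb R^3$ and the correlation matrices $\Gamma_{ij}$, for $i\ne j$, by

$$(r_i)_a=\mathrm{tr}(\rho X_i^a),\qquad(\Gamma_{ij})_{ab}=\mathrm{tr}(\rho X_i^aX_j^b).$$

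For a real $3\times3$ matrix $M$, let $\|M\|$ be its Frobenius norm and put

$$\widehat M=\frac14\sum_{a,b}M_{ab}X^a\otimes X^b .$$

Local unitaries act on $M$ by rotations on the two sides, so they can make $M=\mathrm{diag}(m_1,m_2,m_3)$. Then $\widehat M$ is diagonal in the Bell basis, with eigenvalues

$$-\frac14\sum_a\epsilon_am_a\qquad(\epsilon\in\{-1,1\}^3,\ \epsilon_1\epsilon_2\epsilon_3=1). \tag{3}$$

On $k$ qubits, $\tilde\rho$ is obtained from $\rho$ by replacing every $X_i^a$ with $-X_i^a$. This is conjugation by an antiunitary $\Theta$ with $\Theta^2=(-1)^kI$, so $\tilde\rho$ is a state. For two qubits we get

$$I/4+\widehat\Gamma_{12}=(\rho+\tilde\rho)/2=\rho-(I-L)/2\succeq0. \tag{4}$$

**Lemma 3**

*(a) For two qubits, $\rho_1\otimes\rho_2\preceq I/4+\rho$.*

*(b) For three qubits, $\rho+\tilde\rho=I/4+\sum_{i<j}\widehat\Gamma_{ij}\preceq I$ and $\sum_{i<j}\|\Gamma_{ij}\|^2\le3$.*

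*(c) For three qubits, $\Phi_\eta(L)\preceq\rho/\eta-\tilde\rho/(2\eta+3)$.*

Part (b) is known; see, for example, [18].

**Proof.** (a) The operator $\rho-\rho_1\otimes\rho_2$ equals $\widehat M$ for $M=\Gamma_{12}-r_1r_2^{\mathsf T}$. It therefore has an eigenbasis of maximally entangled vectors. By local unitary invariance, it suffices to test the inequality on the singlet $\phi=(|01\rangle-|10\rangle)/\sqrt2$.

Put $p=\langle\phi|\rho|\phi\rangle$. For a unit vector $e\in\mathbb R^3$, there is a unit vector $\chi$ with

$$e\cdot(X_1-X_2)=2(|\phi\rangle\langle\chi|+|\chi\rangle\langle\phi|).$$

The Cauchy–Schwarz inequality gives $|r_1-r_2|\le4\sqrt p$. Hence

$$\langle\phi|\rho_1\otimes\rho_2|\phi\rangle=\frac{1-r_1\cdot r_2}{4}\le\frac14+\frac{|r_1-r_2|^2}{16}\le\frac14+p .$$

(b) The identity follows from the Pauli expansion. If $\rho$ is pure, then $\Theta^2=-I$ implies that $\rho$ and $\tilde\rho$ project onto orthogonal vectors. Thus $\rho+\tilde\rho\preceq I$, and

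$$2=\mathrm{tr}\bigl[(\rho+\tilde\rho)^2\bigr]=\frac12\Bigl(1+\sum_{i<j}\|\Gamma_{ij}\|^2\Bigr).$$

Mixed states follow by convexity.

(c) The operator $L$ is affine in $\rho$, and $\Phi_\eta$ is operator convex. We may therefore assume that $\rho$ is pure. For $0\le N\le 3$ we have $2N-1+(-1)^N\ge4[N=3]$, so Lemma 1 gives $L\succeq I-\rho+\tilde\rho/2$. Apply the order-reversing function $\Phi_\eta$. Since $\rho$ and $\tilde\rho$ are mutually orthogonal projections, the right side becomes $\rho/\eta-\tilde\rho/(2\eta+3)$. □

## 3 A Quantum Version of the 0.75 Bound

For classical clauses of length two, the analysis in [10] amounts to the inequality $\rho_1\otimes\rho_2\preceq I/4+3\rho/4$ for diagonal $\rho$. This is false for quantum states. If $\rho$ is the projection onto $(\sqrt3|00\rangle+|11\rangle)/2$, then the right side minus the left side contains the block

$$\frac1{16}\begin{pmatrix}4&3\sqrt3\\3\sqrt3&6\end{pmatrix},$$

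whose determinant is negative. Nevertheless, once the marginals are mixed with the identity, the classical constant term survives with a larger coefficient of $\rho$.

**Lemma 4** *Let $\rho$ be a state on $k$ finite-dimensional systems. Let $b,\alpha>0$ and $q=b+\alpha(1-1/k)$. Then*

$$\bigotimes_{i=1}^k(bI+\alpha\rho_i)\preceq q^k\Bigl(I+\frac\alpha b\rho\Bigr). \tag{5}$$

*For three qubits, the right side can be replaced by*

$$q^3\Bigl(I+\frac\alpha b\rho-\frac{\alpha}{2(\alpha+b)}\tilde\rho\Bigr). \tag{6}$$

**Proof.** For $k=1$, (5) is an equality. Let $k\ge2$ and work in a product of eigenbases of the $\rho_i$. Consider a basis vector on which $L$ has eigenvalue $\ell\in[0,k]$, and put

$$t=b+\alpha-\frac{\alpha\ell}k,\qquad t'=b+\frac{(k-1)\alpha\ell}k .$$

By the arithmetic/geometric mean inequality, the corresponding entry of the left side of (5) is at most $t^k$. Since $(k-1)t+t'=kq$, the same inequality gives $t^{k-1}t'\le q^k$. Thus

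$$t^k\le q^k\frac t{t'}=q^k\Bigl(1+\frac k{k-1}\Phi_\eta(\ell)\Bigr),\qquad\eta=\frac{kb}{(k-1)\alpha}.$$

Lemma 2 now gives (5), and Lemma 3(c) gives (6). □

Take $b=1/4$ and $\alpha=1/2$. For $k=1,2,3,4$, the values of $q^k$ are $1/4$, $1/4$, $(7/12)^3$ and $(5/8)^4$. For $k\ge5$ they are at most $(3/4)^5$. All are at most 1/4, which proves the following.

**Theorem 1** *For every state $\rho$ of $n$ qubits, the product state $\sigma=\bigotimes_i(I/4+\rho_i/2)$ satisfies $\sigma_S\preceq I/4+\rho_S/2$ for all nonempty $S$. In particular, $F(\sigma)\ge\frac34F(\rho)$.*

Only the local state $\rho_S$ enters the proof for a given $S$. The same estimates therefore apply to solutions of a relaxation.

## 4 Analysis of Gaussian Rounding

Let $\mathcal S$ consist of all nonempty sets of at most three qubits and all $S_j$ with $|S_j|\le11$. Our relaxation has a matrix variable $\rho_S$ for each $S\in\mathcal S$. These variables determine $r_i$ and $\Gamma_{ij}$. Let $r\in\mathbb R^{3n}$ have blocks $r_i$, and let $\Gamma$ have blocks $\Gamma_{ij}$, with $\Gamma_{ii}=I_3$.

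$$
\begin{array}{lll}
(R):&\text{Maximize}&W-\displaystyle\sum_{j:\,|S_j|\le11}w_j\langle\psi_j|\rho_{S_j}|\psi_j\rangle\\[3mm]
&\text{subject to:}&\rho_S\succeq0,\quad\mathrm{tr}\,\rho_S=1\qquad(S\in\mathcal S)\\[1mm]
&&\mathrm{tr}_{S\setminus T}\,\rho_S=\rho_T\qquad(T\subset S,\ \ S,T\in\mathcal S)\\[1mm]
&&\begin{pmatrix}1&r^{\mathsf T}\\ r&\Gamma\end{pmatrix}\succeq0 .
\end{array}
$$

The marginals of any state are feasible, because the square of a real linear combination of $I$ and the $X_i^a$ has nonnegative expectation. Thus the optimum of $(R)$ is at least OPT.

Fix a feasible solution. *Gaussian rounding* samples a centered Gaussian vector $(g_1,\dots,g_n)$ with covariance $\Gamma$. It gives qubit $i$ the pure state $(I+\xi_i\cdot X)/2$, where $\xi_i=g_i/|g_i|$. Let $\omega$ be the expectation of the resulting product state.

For two jointly Gaussian standard vectors in $\mathbb R^3$ with cross-covariance $M$, let $K(M)$ be the cross-covariance of their normalizations. Put

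$$\kappa=\frac8{9\pi}=0.28294\ldots$$

**Lemma 5** *For every such $M$, we have $\|K(M)-0.3M\|\le\|M\|/30$. If also $I/4+\widehat M\succeq0$, then*

$$\frac I4+\widehat{K(M)}\preceq\frac{1-\kappa}4I+\frac25\Bigl(\frac I4+\widehat M\Bigr). \tag{7}$$

**Proof.** By rotation invariance, assume $M=\mathrm{diag}(m_1,m_2,m_3)$ with $|m_a|\le1$. Then $K(M)$ is diagonal by sign symmetry. We use

$$\frac1{|g|}=\sqrt{\frac2\pi}\int_0^\infty e^{-s^2|g|^2/2}\,ds .$$

Put $D_a=(1+s^2)(1+t^2)-m_a^2s^2t^2$. For standard Gaussians $x,y$ with correlation $m_a$,

$$\mathbb E\,e^{-(s^2x^2+t^2y^2)/2}=D_a^{-1/2},\qquad\mathbb E\,xy\,e^{-(s^2x^2+t^2y^2)/2}=m_aD_a^{-3/2}.$$

Hence $K(M)_{aa}=m_ah_a$, where

$$h_a=\frac2\pi\int_0^\infty\!\!\int_0^\infty\frac{ds\,dt}{D_a\sqrt{D_1D_2D_3}} .$$

This formula has three consequences.

(i) Each $h_a$ is nondecreasing in every $|m_b|$. It equals $\kappa$ at $M=0$, and it equals $1/3$ at $M=I_3$, where the two vectors coincide. Thus $\kappa\le h_a\le1/3$, which proves the first assertion.

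(ii) If $|m_a|\ge|m_b|$, then $h_a\ge h_b$.

(iii) If all $|m_b|\ge y\ge 0$, then $h_a\ge\kappa(1+y^2/10)$. This follows from $(1-u)^{-5/2}\ge1+5u/2$ and

$$\int_0^\infty(1+s^2)^{-5/2}ds=\frac23,\qquad\int_0^\infty s^2(1+s^2)^{-7/2}ds=\frac2{15}.$$

The $h_a$ do not depend on the signs of the $m_b$. By (3), inequality (7) therefore reduces to

$$\sum_am_ah_a\ge\kappa-\frac25d\qquad\text{whenever}\qquad d:=1-\sum_am_a\ge0 .$$

Put $\Delta=\sum_am_a(h_a-\kappa)$. Since $\kappa+0.11<2/5$, it suffices to show $\Delta\ge-0.11d$. Assume $m_1\ge m_2\ge m_3$.

- If $m_3\ge0$, then $\Delta\ge0$.
- If $m_2\le0$, the absolute values of the negative entries sum to at most $d$. Thus $\Delta\ge-(1/3-\kappa)d\ge-0.11d$.
- If $m_2>0>m_3$ and $m_1\ge|m_3|$, then $\Delta\ge0$ by (ii).

In the remaining case, $|m_3|>m_1\ge y:=m_2>0$, and so $d\ge1-y$. Use (i), (iii) and the tangent to $y^3$ at $y=0.8$. They give

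$$\Delta\ge\frac\kappa5y^3-\Bigl(\frac13-\kappa\Bigr)\ge\frac\kappa5\bigl(0.896-1.92(1-y)\bigr)-\Bigl(\frac13-\kappa\Bigr)\ge-0.11d .$$

The last step uses $0.896\kappa/5>0.0507>1/3-\kappa$ and $1.92\kappa/5<0.11$. □

**Lemma 6** *For every set $T$ of three qubits,*

$$\omega_T\preceq\frac I{10}+\frac3{20}(\rho_T+\tilde\rho_T). \tag{8}$$

*For every $S\supseteq T$, we have $\omega_S\preceq\omega_T\otimes I\preceq I/4$.*

**Proof.** The joint distribution of the $\xi_i$ is invariant under a simultaneous change of sign. Thus moments of order one and three vanish, and

$$\omega_T=\frac I8+\frac12\sum_{i<j}\widehat{K(\Gamma_{ij})},$$

where the sum is over pairs in $T$.

Put $E_{ij}=K(\Gamma_{ij})-0.3\Gamma_{ij}$. Let $\phi$ be a unit vector on $T$ with correlation matrices $\Gamma^\phi_{ij}$. By Lemma 5, the Cauchy–Schwarz inequality, and Lemma 3(b) for both $\rho_T$ and $\phi$,

$$\sum_{i<j}\langle\phi|\widehat E_{ij}|\phi\rangle=\frac14\sum_{i<j}\langle E_{ij},\Gamma_{ij}^\phi\rangle\le\frac14\cdot\frac{\sqrt3}{30}\cdot\sqrt3=\frac1{40}.$$

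Therefore

$$\omega_T\preceq\frac I8+\frac I{80}+\frac3{20}\Bigl(\rho_T+\tilde\rho_T-\frac I4\Bigr),$$

which is (8). Lemma 3(b) then gives $\omega_T\preceq I/4$. Finally, each factor of a sampled product state is at most $I$, so $\omega_S\preceq\omega_T\otimes I$. □

## 5 0.77-Approximation Algorithm

The algorithm has two steps.

**Step 1.** Solve $(R)$.

**Step 2.** With probability 5/7, give each qubit $i$ independently the state $\tau_i=0.12I+0.76\rho_i$. With probability 2/7, use Gaussian rounding.

In the first branch, a pure output is obtained by sampling from the spectral decomposition of each $\tau_i$. With $\tau=\bigotimes_i\tau_i$, the expected output is

$$\sigma=\frac57\tau+\frac27\omega .$$

**Lemma 7** *For every feasible solution of $(R)$ and every $S\in\mathcal S$,*

$$\sigma_S\preceq0.2298I+0.73\rho_S .$$

*For every $S$ with $|S|\ge12$, we have $\sigma_S\preceq0.2298I$.*

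**Proof.** Let $k=|S|$. For $S\in\mathcal S$, write $\rho=\rho_S$, and define $L$ and $\tilde\rho$ from this state.

*Case $k=1$.* Since $\omega_S=I/2$, we have $\sigma_S=\frac8{35}I+\frac{19}{35}\rho$.

*Case $k=2$.* Expand $\tau_S$ and apply Lemma 3(a) to get

$$\tau_S\preceq\frac I4+0.0912(I-L)+0.5776\rho .$$

By (4) and (7),

$$\omega_S\preceq\frac{1-\kappa}4I-\frac15(I-L)+\frac25\rho. \tag{9}$$

In the mixture, $I-L$ has the positive coefficient 0.008, so we may replace it by $\rho$ using (2). This gives

$$\sigma_S\preceq\Bigl(\frac14-\frac\kappa{14}\Bigr)I+0.54\rho,\qquad\frac14-\frac\kappa{14}<0.2298 .$$

*Case $k=3$.* Since $\rho_i\preceq I$, we have $\tau_i\preceq0.2I+0.68\rho_i$. By (6),

$$\tau_S\preceq\Bigl(\frac{49}{75}\Bigr)^3\Bigl(I+3.4\rho-\frac{17}{44}\tilde\rho\Bigr),\qquad0.278<\Bigl(\frac{49}{75}\Bigr)^3<0.279 .$$

Combining this with (8) gives $\sigma_S\preceq0.228I+0.721\rho-0.03\tilde\rho$. The last term may be dropped.

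*Case $k=4$.* We first claim that

$$\frac14\sum_{T\subset S,\ |T|=3}(\rho_T+\tilde\rho_T)\preceq-\frac I2+\frac34L+\frac32\rho .$$

For $N=0,1,2,3,4$, the function corresponding to the left side takes the values $1,-\frac12,0,\frac52,7$. The function for the right side takes the values $1,-\frac12,4,\frac52,7$. Lemma 1 proves the claim.

Averaging Lemma 6 over the four triples now gives

$$\omega_S\preceq\frac I{40}+\frac9{80}L+\frac9{40}\rho .$$

Apply the arithmetic/geometric mean inequality to $\tau_S$. We obtain

$$\frac75\sigma_S\preceq G(L)+0.09\rho,\qquad G(\ell)=(0.88-0.19\ell)^4+0.01+0.045\ell .$$

We show that $G\le U$ on $[0,4]$, where $U(\ell)=0.3215+0.18\,\Phi_{0.2}(\ell)$. The function $U$ is convex and decreasing. Its tangents at 0.4 and 1, and its value at 4, give the following lower bounds.

| Interval | Lower bound on $U$ | Values of $G$ at the endpoints |
|---|---|---|
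| $[0,\,0.6]$ | $0.7415-0.6\ell$ | $G(0)<0.61,\ \ G(0.6)<0.3813$ |
| $[0.6,\,2]$ | $0.4715-0.15\ell$ | $G(0.6)<0.3813,\ \ G(2)=0.1625$ |
| $[2,\,4]$ | $0.192$ | $G(2)=0.1625,\ \ G(4)<0.191$ |

In each row, $G$ is below the line at both endpoints. Since $G$ is convex, it is below the line throughout the interval. Lemma 2 therefore gives

$$\sigma_S\preceq\frac57(0.3215I+0.99\rho)\preceq0.2297I+0.71\rho .$$

*Case $5\le k\le11$.* Use $\tau_i\preceq0.16I+0.72\rho_i$ and (5), with $q=0.88-0.72/k$. For $k=5$, we have $q^k=0.736^5<0.216$. For $k\ge6$, we have $q^k\le0.88^6e^{-9/11}<0.216$. By Lemma 6,

$$\sigma_S\preceq\frac57\cdot0.216\,(I+4.5\rho)+\frac I{14}\preceq0.226I+0.70\rho .$$

*Case $k\ge12$.* Here $\tau_S\preceq0.88^{12}I\preceq0.216I$. Lemma 6 gives $\sigma_S\preceq0.226I$. □

By (1), the expected value of the output is at least 0.7702 times the value of the solution to $(R)$.

The program $(R)$ has polynomial size and a bounded feasible region, and the maximally mixed state is strictly feasible. Thus a feasible solution within $10^{-5}W$ of its optimum can be found in polynomial time. Carrying out the sampling with polynomially many bits changes the expected value by at most another $10^{-5}W$. Since $\mathrm{OPT}\ge W/2$, the margin between 0.7702 and 0.77 absorbs both errors.

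**Theorem 2** *For quantum MAX SAT on qubits, with arbitrary clause lengths and input as in Section 2, a randomized classical polynomial time algorithm outputs a product state of expected value at least $0.77\,\mathrm{OPT}$.*

When only length two occurs, Gaussian rounding can be given more weight.

**Theorem 3** *If every clause acts on exactly two qubits, the guarantee in Theorem 2 can be raised to 0.8. If, in addition, every $\psi_j$ is maximally entangled, it can be raised to 0.82.*

**Proof.** Let $M$ have diagonal blocks $I_3$ and off-diagonal blocks $M_{ij}=\Gamma_{ij}-r_ir_j^{\mathsf T}$. It is the sum of $\Gamma-rr^{\mathsf T}$ and the block diagonal matrix with blocks $r_ir_i^{\mathsf T}$. Hence $M\succeq0$.

With probability 2/7, use the state $\bigotimes_i\rho_i$. Otherwise use Gaussian rounding with covariance $M$. We have $\widehat M_{ij}=\rho_{ij}-\rho_i\otimes\rho_j$, so Lemma 3(a) allows us to apply (7). The expected output satisfies

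$$\sigma_{ij}\preceq\frac27\rho_i\otimes\rho_j+\frac57\Bigl[\frac{1-\kappa}4I+\frac25\Bigl(\frac I4+\rho_{ij}-\rho_i\otimes\rho_j\Bigr)\Bigr]=\Bigl(\frac14-\frac{5\kappa}{28}\Bigr)I+\frac27\rho_{ij}.$$

By (1), the ratio is at least $3/4+5\kappa/28>0.8005$.

For the second assertion, use only Gaussian rounding with covariance $\Gamma$. A maximally entangled $\psi_j$ satisfies $\langle\psi_j|L|\psi_j\rangle=1$. Thus (9) gives the ratio $(3+\kappa)/4>0.8207$. Numerical errors are absorbed as before. □

## 6 Product States with Ratio 4/5

We now start from an actual state of all $n$ qubits and measure its qubits one at a time. Each measurement depends on the conditional state left by the earlier outcomes.

**Lemma 8** *Let $\rho_1$ be a state of one qubit with Bloch vector $r_1$, and let $\lambda=1/3-|r_1|^2/40$. There are operators $P_c\succeq0$ with $\sum_cP_c=I$, and states $\nu_c$, such that for every $2\times2$ matrix $Y$,*

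$$\sum_c\mathrm{tr}(P_cY)\,\nu_c=\Lambda(Y):=\lambda Y+\mathrm{tr}(Y)\Bigl(\frac I5+\Bigl(\frac35-\lambda\Bigr)\rho_1\Bigr).$$

**Proof.** A trace-preserving linear map has such a representation if and only if its Choi matrix is separable [14]. A two-qubit state is separable if and only if its partial transpose is positive semidefinite [13].

Choose the third axis along $r_1$, and put $t=(3/5-\lambda)|r_1|$. The normalized Choi matrix of $\Lambda$ is

$$\frac14\bigl(I+tX^3\otimes I+\lambda(X^1\otimes X^1-X^2\otimes X^2+X^3\otimes X^3)\bigr).$$

This matrix and its partial transpose split into $2\times2$ blocks. Both are positive semidefinite if $t^2+4\lambda^2\le(1-\lambda)^2$, that is, if $t^2\le(1-3\lambda)(1+\lambda)$. This holds because

$$t^2\le\Bigl(\frac7{24}\Bigr)^2|r_1|^2\le\frac3{40}\cdot1.3\,|r_1|^2\le(1-3\lambda)(1+\lambda).\qquad\square$$

**Theorem 4** *For every state $\rho$ of $n$ qubits, there is a separable state $\sigma$ such that, simultaneously for all nonempty sets $S$,*

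$$\sigma_S\preceq\frac15I+\frac35\rho_S. \tag{10}$$

*Consequently, every instance of quantum MAX SAT on qubits has a pure product state of value at least $\frac15W+\frac35\mathrm{OPT}\ge\frac45\mathrm{OPT}$.*

**Proof.** We use induction on $n$. For $n=1$, take $\sigma=I/5+3\rho/5$.

For $n>1$, measure qubit 1 with the operators $P_c$ of Lemma 8. Let $p_c$ be the probability of outcome $c$, and let $\rho^c$ be the conditional state of the other qubits. Outcomes with $p_c=0$ are omitted. The induction hypothesis gives a separable state $\sigma^c$ for each $\rho^c$. Define

$$\sigma=\sum_cp_c\,\nu_c\otimes\sigma^c .$$

If $1\notin S$, then (10) follows by averaging, since $\sum_cp_c\rho^c_S=\rho_S$. If $S=\{1\}$, then $\sigma_S=\Lambda(\rho_1)=I/5+3\rho_1/5$.

Let $S=\{1\}\cup T$, where $T\subseteq\{2,\dots,n\}$ is nonempty. Then

$$\sigma_S\preceq\sum_cp_c\,\nu_c\otimes\Bigl(\frac I5+\frac35\rho_T^c\Bigr)=\frac15\Lambda(\rho_1)\otimes I+\frac35(\Lambda\otimes\mathrm{id})(\rho_S)=D+\frac{3\lambda}5\rho_S,$$

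where

$$D=0.04I+0.12(\rho_1+\rho_T)+(0.16+0.015|r_1|^2)\,\rho_1\otimes\rho_T .$$

Since $3\lambda/5\le1/5$, it remains to prove $D\preceq I/5+2\rho_S/5$.

Regard $\rho_S$ as a state of two systems, namely qubit 1 and the block $T$. Then $L=2I-\rho_1-\rho_T$. Let $x$ and $y$ be eigenvalues of $\rho_1$ and $\rho_T$, and put

$$z=x+y-1\in[-1,1],\qquad u=2x-1 .$$

The corresponding eigenvalue of $L$ is $\ell=1-z$. Moreover, $u^2=|r_1|^2$ and $4xy=(1+z)^2-(u-z)^2$. Using $xy\le1$ in the term containing $|r_1|^2$, we see that the corresponding entry of $D$ is at most

$$
\begin{aligned}
&0.2+0.2z+0.04z^2-0.04(u-z)^2+0.015u^2\\
&\qquad=0.2+0.2z+0.064z^2-0.025(u-1.6z)^2\\
&\qquad\le0.2+0.2z+\frac{0.2z^2}{2-z}\\
&\qquad=0.2+0.4\,\Phi_1(\ell).
\end{aligned}
$$

The inequality uses $2-z\le3$. Lemma 2 gives $D\preceq I/5+2\rho_S/5$, which completes the induction.

Finally, take $\rho$ optimal. By (10),

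$$F(\sigma)\ge\frac45W-\frac35(W-\mathrm{OPT})=\frac15W+\frac35\mathrm{OPT}.$$

Some pure product state in the mixture $\sigma$ has at least this value. □

## 7 Concluding Remarks

The constant 4/5 in the last assertion of Theorem 4 cannot be raised above 5/6. This is shown by a standard two-qubit example (cf. [16]). Take three clauses of weight one that forbid the three Bell states orthogonal to the singlet. The singlet has value 3. A product state has squared overlap at most 1/2 with the singlet, so its value is at most 5/2. We have not determined where in $[4/5,\,5/6]$ the exact product-state ratio lies.

Theorem 4 also limits quantum PCP theorems for this problem. When all clauses are given explicitly, the value of a product state can be checked in polynomial time. Hence, for fixed $\varepsilon>0$, distinguishing $\mathrm{OPT}\ge t$ from $\mathrm{OPT}<(4/5-\varepsilon)t$ is a promise problem in NP. It is not QMA-hard unless QMA = NP.

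The proof of Theorem 4 uses conditional states of an optimal solution, so it does not give a polynomial time algorithm. Whether 4/5 can be attained efficiently for arbitrary clause lengths remains open.
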